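\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ba}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\textbf{Exact high-frequency asymptotics for relaxed investors with small transaction costs and diagonally dominant covariance}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace*{4mm}

We study growth rate maximization in a Black--Scholes market with $d$ stocks, Merton proportions in the open simplex, and proportional transaction costs $\gamma$. The investor has on average $1/h$ trading dates per unit of time. The dates are either chosen freely or given by an independent renewal process whose gaps have an exponential moment. We determine the loss against unrestricted trading when first $\gamma\to0$ with $h=t\gamma^{2/3}$, and then $t\to0$. Suppose that the covariance matrix is diagonally dominant after rescaling, which is always so for one or two stocks. Then each such renewal schedule, periodic and Poisson included, loses asymptotically exactly one half of what it loses without transaction costs. Freely chosen dates lose $K^3h^2\gamma^{-2/3}/24$, where $K$ is an integral over the boundary of the no-trade region. For an arbitrary positive definite covariance matrix both orders remain exact, and the factor one half is replaced by bounds strictly between $0$ and $1$.
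\vspace{.6cm}

\noindent Key Words: growth rate; relaxed investor; transaction costs; impulse control; free boundary; Wiener--Hopf factorization\\[2mm]
AMS subject classification: 91G10, 93E20, 49N25, 35R35, 60K05

\section{Introduction}

The growth optimal investor of Merton \cite{Me} holds constant proportions of wealth in the stocks. Under proportional transaction costs the proportions are instead reflected at the boundary of a no-trade region \cite{AST}. Both rules need infinitely many trades. It is therefore natural to ask how much is lost by a relaxed investor, who has on average only $1/h$ trading dates per unit of time.

Without transaction costs the answer is well understood. Periodic dates (Rogers \cite{Ro}) lose about $Qh/2$ and Poisson dates (Matsumoto \cite{Ma}) lose about $Qh$, for an explicit constant $Q$. Choosing the dates as stopping times improves the constant but not the order, see \cite{Fu,AnF}. Christensen and Wittlinger \cite{CW} combined freely chosen dates with proportional costs. For one stock they proved that a constant boundary strategy is optimal, and they observed numerically that its loss is extremely small. Their comparison with periodic and Poisson dates is confined to the market without costs.

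For small costs $\gamma$, the two frictions interact when $h$ is of order $\gamma^{2/3}$. On this scale the portfolio problem becomes a control problem for Brownian motion. See \cite{PST} for unrestricted trading in several stocks and \cite{CRT} for a formulation by occupation measures. For one stock the limit can be computed. This is done for Poisson dates in \cite{GC} and for an additional fixed cost in \cite{AF,CRT}. The large effect of a small fixed cost in one-dimensional singular control is studied in \cite{Ok,Fr}. For correlated stocks there is in general no formula even for the no-trade region.

The aim of this paper is to find the leading term of the loss for several stocks and for both kinds of dates. We assume that the Merton proportions lie in the open simplex, put $h=t\gamma^{2/3}$, and let first $\gamma\to0$ and then $t\to0$. If the covariance matrix is diagonally dominant after rescaling, the losses are as follows.
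\begin{center}
\begin{tabular}{l|c|c}
trading dates & without costs & with small costs\\ \hline
periodic & $Qh/2$ & $Qh/4$\\
Poisson & $Qh$ & $Qh/2$\\
independent gaps $h\Theta$ & $Qh\,\E\Theta^2/2$ & $Qh\,\E\Theta^2/4$\\
freely chosen & order $h$ & $K^3h^2\gamma^{-2/3}/24$
\end{tabular}
\end{center}
Here $\Theta$ has mean one and an exponential moment. So the costs halve the loss of each schedule, whatever the shape of the no-trade region. They also turn the advantage of freely chosen dates from a constant factor into a better order, which explains the observation in \cite{CW}. The dominance condition holds for any two stocks and for any number of weakly correlated stocks. Without it we still obtain the exact orders, and we show that the costs reduce the loss of each schedule by a factor strictly between $0$ and $1$.

The lower bounds come from testing a good relaxed strategy against the value function of the unrestricted problem. For the upper bounds we exchange the roles and test an almost optimal dual function of the relaxed problem against the unrestricted optimal strategy. Both arguments are local, so no boundary layers have to be glued together. On the faces of the no-trade region they lead to one-dimensional problems. There the factor one half appears because a variance splits equally between two Wiener--Hopf factors. It then remains to show that no trading takes place where faces meet.

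Several ingredients are borrowed. Ladder heights are the classical tool for corrections to diffusion approximations \cite{Si}. The reduction to an obstacle problem goes back to Soner and Shreve \cite{SS}. Chen and Qian \cite{CQ} prove in general that the boundary is Lipschitz away from corners, and corners for two stocks are treated in \cite{CQ,JKO}. The absence of pushing at corners is known for reflected Brownian motion in an orthant \cite{RW}.

The article is organized as follows. Section \ref{sec:merton} treats the unrestricted problem and its no-trade region. Section \ref{sec:relaxed} introduces the relaxed investors, proves the two bounds and combines them in Theorem \ref{thm:main}. It ends with an explicit example. Section \ref{sec:num} evaluates the formulas for the parameters of \cite{CW}.

\section{The Merton problem}\label{sec:merton}

The market consists of a bond with price $1$ and $d$ stocks with
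\[dS^i_s/S^i_s=\mu_i\,ds+(\Sigma^{1/2}dW_s)_i,\]
where $\Sigma$ is positive definite. Short sales and borrowing are excluded, and strategies may use independent randomization. For each trade, the fraction $\gamma$ of its volume is paid from the bond account. Between trades the vector $\pi$ of risky fractions satisfies
\[d\pi=\Xi(\pi)(\mu-\Sigma\pi)\,ds+\Xi(\pi)\Sigma^{1/2}dW,\qquad \Xi(\pi)=\operatorname{diag}(\pi)-\pi\pi^\top.\]
Our standing assumption is that $\pi^*=\Sigma^{-1}\mu$ has positive entries with sum less than $1$. We put
\[V^M=\tfrac12\mu\cdot\pi^*,\qquad f(y)=\tfrac12y\cdot\Sigma y,\qquad a=\Xi(\pi^*)\Sigma\,\Xi(\pi^*),\qquad Q=\tfrac12\operatorname{tr}(a\Sigma).\]
The matrix $a$ is positive definite. Let $X$ be the wealth, and let $C_T$ be the total decrease of $\log X$ caused by costs up to time $T$. It\^o's formula gives
\begin{equation}\label{eq:growth}
\E\log X_T=\log X_0+V^MT-\E\int_0^Tf(\pi_s-\pi^*)\,ds-\E C_T.
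\end{equation}
The growth rate is $\liminf_{T\to\infty}T^{-1}\E\log X_T$. Its supremum over all strategies of finite variation is denoted by $V_\gamma$.

We call $\Sigma$ \emph{dominant} if there are $w_1,\dots,w_d>0$ and $\theta\in(0,1)$ with
\begin{equation}\label{eq:dd}
\sum_{j\ne i}|\Sigma_{ij}|w_j\le\theta\,\Sigma_{ii}w_i\qquad\text{for all }i.
\end{equation}
The choice $w_i=\Sigma_{ii}^{-1/2}$ shows that this holds if, for each stock, the absolute correlations with the other stocks add up to less than $1$. In particular it holds for $d\le2$. Dominance is assumed only where stated.

\subsection{The limit problem for small costs}

Let $B$ be a Brownian motion with covariance $a$ and generator $L=\frac12\sum a_{ij}\partial_{ij}$. Note that $Lf=Q$. Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$. A \emph{stationary pair} consists of a probability measure $\rho$ on $\R^d$ with finite second moment and finite measures $m=(m_e)_{e\in\mathcal E}$ such that
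\begin{equation}\label{eq:stat}
\int L\varphi\,d\rho+\sum_e\int\partial_e\varphi\,dm_e=0\qquad\text{for all }\varphi\in C_c^\infty.
\end{equation}
One should think of $\rho$ as the law of the rescaled deviation from $\pi^*$, and of $m_e$ as the trading volume in direction $e$. We write $|m|=\sum_em_e$. The \emph{cost} of the pair is $\int f\,d\rho+|m|(\R^d)$. By the Hahn--Banach and Riesz theorems, the least cost for given $\rho$ is
\[J(\rho)=\sup_{\varphi\in\Phi}\int(L\varphi+f)\,d\rho,\qquad\Phi=\{\varphi\in C_c^\infty:|\partial_i\varphi|\le1\text{ for all }i\}.\]
The sublevel sets of $J$ are weakly compact, so $\Lambda=\min J$ is attained. Pairs with cost $\Lambda$ are called \emph{optimal}.

Since $L\rho=\sum_e\partial_em_e$, the measure $\rho$ has a density. By truncation and mollification, \eqref{eq:stat} therefore extends to all $\varphi$ with a bounded Lipschitz gradient. For concentric balls we have
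\begin{equation}\label{eq:doubling}
\rho(\Ba_{2R})\le C\rho(\Ba_R)+CR\,|m|(\Ba_{3R}),
\end{equation}
with $C$ depending only on $a$. To see this, use $\varphi(y)=(9-|y|^2/R^2)_+^q$ with $q$ large. Then $L\varphi\ge0$ outside $\Ba_R$, and $L\varphi\ge1/(CR^2)$ on $\Ba_{2R}\setminus\Ba_R$.

\begin{lemma}\label{lem:v}
There is a convex function $v$ with Lipschitz gradient and the following properties.
\begin{enumerate}[(i)]
\item $z_e:=1+\partial_ev\ge0$ for all $e$, and $z_e=0$ on $\{y\cdot e\le-R_0\}$ for some $R_0$.
\item $u:=Lv+f-\Lambda\ge0$ a.e., and $u=0$ on $D:=\{z_e>0\text{ for all }e\}$.
\item If $\Sigma$ satisfies \eqref{eq:dd}, then so does $D^2v$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of convex functions with $v(0)=0$ that are $1$-Lipschitz for the norm $|\cdot|_1$. In the dominant case we also require $\theta w_i\partial_{ii}v\ge\sum_{j\ne i}\pm w_j\partial_{ij}v$ in distributions, for all $i$ and all signs. The set $\mathcal C$ is convex, and compact for locally uniform convergence.

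Let $\mathcal R$ be convolution with the law of $B$ at an independent exponential time of mean $\tau\le1$. For $v\in\mathcal C$, the function $\mathcal Rv$ is $C^2$ with bounded Hessian, and $\tau L\mathcal Rv=\mathcal Rv-v$. Put $\psi=\mathcal Rv+\tau f$ and
\[\hat v(y)=\min_x\big(\psi(x)+|x-y|_1\big).\]
As $\psi$ is strongly convex, the minimizer $Py$ is unique and Lipschitz in $y$, and $\nabla\hat v=\nabla\psi\circ P$. Consider the set where $P$ moves exactly the coordinates in $I$. There $\partial_i\psi(Py)=\pm1$ for $i\in I$ and $(Py)_j=y_j$ for $j\notin I$. Differentiating these relations shows that $D^2\hat v(y)$ is a.e.\ the Schur complement of the $I\times I$ block of $D^2\psi(Py)$, filled up with zeros. Eliminating one index $l$ from a positive definite matrix $H$ preserves \eqref{eq:dd}, because
\begin{align*}
\sum_{j\ne i,l}\Big|H_{ij}-\frac{H_{il}H_{lj}}{H_{ll}}\Big|w_j
&\le\theta H_{ii}w_i-|H_{il}|w_l+|H_{il}|\Big(\theta w_l-\frac{|H_{il}|w_i}{H_{ll}}\Big)\\
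&\le\theta\Big(H_{ii}-\frac{H_{il}^2}{H_{ll}}\Big)w_i.
\end{align*}
So $v\mapsto\hat v-\hat v(0)$ is a continuous map of $\mathcal C$ into itself. Schauder's theorem gives $v=v_\tau\in\mathcal C$ and a number $\lambda_\tau$ with $\hat v=v+\tau\lambda_\tau$.

Since $\hat v\le\psi$, we have $L\mathcal Rv+f\ge\lambda_\tau$. Equality holds on the range of $P$, which contains all points where every $|\partial_iv|<1$. Integration against an optimal $\rho$ gives $\lambda_\tau\le\Lambda$. By convexity, on the range of $P$ we thus have $f\le\Lambda$ and $D^2\psi\le C$, with $C$ independent of $\tau$. Hence $D^2v_\tau\le C$ a.e., and (i) holds with $R_0$ independent of $\tau$.

Consider the Markov chain that first moves according to $\mathcal R$ and then applies $P$. It is Feller with compact range, so it has an invariant law $\nu$. Integrating $\hat v=v+\tau\lambda_\tau$ against $\mathcal R\nu$, and using $\tau L\mathcal R\nu=\mathcal R\nu-\nu$, we get
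\[\lambda_\tau=\int f\,d\nu+\frac1\tau\int|y-Py|_1\,d(\mathcal R\nu)\ge J(\mathcal R\nu)-Q\tau\ge\Lambda-Q\tau.\]
Any limit of $v_\tau$ in $C^1_{\rm loc}$ along a sequence $\tau\to0$ has the stated properties.
\end{proof}

We fix such a $v$. By \eqref{eq:stat}, every stationary pair satisfies
\begin{equation}\label{eq:excess}
\int f\,d\rho+|m|(\R^d)-\Lambda=\int u\,d\rho+\sum_e\int z_e\,dm_e.
\end{equation}
For an optimal pair, $\rho$ is therefore carried by $\{u=0\}\subset\{f\le\Lambda\}$, and $m_e$ is carried by $\{z_e=0\}$.

\subsection{The faces of the no-trade region}

Put $\Omega_e=\{z_{e'}>0\text{ for all }e'\ne e\}$ and $F_e=-\partial_ef$. We call $\Gamma_e=\Omega_e\cap\partial D$ a \emph{face}. The points $y-se$ with $y\in\Gamma_e$ and $s>0$ are said to lie \emph{behind} it. We write $y'$ for the projection of $y$ onto $e^\perp$.

The next lemma shows that $\Gamma_e$ is a smooth graph $\{y\cdot e=g_e(y')\}$. Given this, we define
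\[\sigma^2(y')=(e-\nabla g_e)\cdot a\,(e-\nabla g_e),\qquad x(y)=\frac{y\cdot e-g_e(y')}{\sigma(y')}.\]
In the coordinates $(y',x)$ we have $\partial_e=\sigma^{-1}\partial_x$ and $dy=\sigma\,dy'dx$. Moreover $\nabla x\cdot a\nabla x=1$ on $\Gamma_e$. For $d=1$ the variable $y'$ is absent. Part (i) follows \cite{SS,CQ}, and we include the short proof available in our setting.

\begin{lemma}\label{lem:face}
\begin{enumerate}[(i)]
\item $\Gamma_e$ is a smooth graph over an open subset of $e^\perp$, and $F_e>0$ on it. The set $\Omega_e\setminus D$ consists of $\Gamma_e$ and the points behind it. With $F$ the value of $F_e$ at $(y',0)$, we have, locally uniformly in $y'$,
\[u\ge F\sigma|x|\quad\text{for }x<0,\qquad z_e=Fx^2+O(x^3)\quad\text{as }x\downarrow0.\]
\item For an optimal pair, $\rho$ and $|m|$ vanish behind $\Gamma_e$. The density of $\rho$ is smooth in $D$ up to $\Gamma_e$, and $m_e=\frac12\sigma^2\rho\,dy'$ on $\Gamma_e$. Furthermore $m_e(\Gamma_e)>0$.
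\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $z=z_e$, which is nondecreasing in direction $e$. We work in a ball in $\Omega_e$ and take $s>0$ small. Where $z(y+se)>0$, we have $u(y+se)=0\le u(y)$. Where $z(y+se)=0$, we have $v(y)=v(y+se)+s$, so $Lv(y)=Lv(y+se)$ a.e.\ on this set. Thus $\partial_eu\le C$, and $Lz=F_e+\partial_eu\le C$. Also $Lz\ge-C$, since $z\ge0$ is continuous and $Lz=F_e$ on $\{z>0\}$. It follows that $z\in W^{2,q}_{\rm loc}$ for all $q<\infty$, that $\nabla z=0$ on $\{z=0\}$, and that
\[Lz=F_e1_{\{z>0\}},\qquad\partial_eu=\partial_ef\,1_{\{z=0\}}.\]

In $D$ the functions $L\partial_jz$ are constant, and $L\partial_ez=-e\cdot\Sigma e<0$. Fix a small $r$, and choose first $C_1$ and then $C_2$ large. For each $y\in D$ near a given point of $\Gamma_e$, the function
\[C_2\partial_ez\pm\partial_jz+C_1|\cdot-y|^2\]
is then $L$-superharmonic in $D\cap\Ba_r(y)$ and nonnegative on its boundary. Evaluation at $y$ gives $|\nabla z|\le C\partial_ez$. Hence $\Gamma_e$ is locally a Lipschitz graph in direction $e$.

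On a half-line in direction $-e$ where $z=0$, the convex function $v$ is affine, so $\nabla v$ is constant. This gives the description of $\Omega_e\setminus D$. For $y\in\Gamma_e$ we obtain $u(y-se)=f(y-se)-f(y)\ge sF_e(y)$, and $u\ge0$ forces $F_e(y)\ge0$.

Suppose that $F_e(y)=0$. A small half-ball $\Ba_r(y)\cap\{F_e<0\}$ meets $D$ but not $\Gamma_e$, so it lies in $D$. There $z$ is positive and superharmonic, and Hopf's lemma contradicts $\nabla z(y)=0$. So $F_e>0$ on $\Gamma_e$.

For an obstacle problem with a smooth positive right-hand side, a Lipschitz free boundary is smooth, and the solution is smooth up to it \cite{Ca,KN}. The expansion of $z$ now follows from $Lz=F_e$.

(ii) Only $m_e$ can charge $\Omega_e$. Behind $\Gamma_e$ we have $u>0$, so $\rho=0$ and $\partial_em_e=0$ there. This region is a union of half-lines and $m_e$ is finite, so $m_e=0$ there as well.

Near $\Gamma_e$ put $U(y)=\int_0^\infty\rho(y-se)\,ds$. Then $LU-m_e$ is constant in direction $e$ and vanishes behind $\Gamma_e$. Hence $LU=m_e$. So $U\ge0$ is subharmonic, harmonic in $D$, and zero on the other side. By the sub-mean value inequality, $U$ tends to $0$ at $\Gamma_e$. It is therefore smooth in $D$ up to $\Gamma_e$. This gives the claims on $\rho=\partial_eU$ and $m_e=LU$.

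Finally, suppose that $m_e(\Gamma_e)=0$. Then $U$ is harmonic across $\Gamma_e$, so $\rho=0$ near $\Gamma_e$. By Lemma \ref{lem:v}(i), $\tilde v=v+y\cdot e$ is bounded below. Its critical points lie in $\Omega_e\setminus D$, hence outside the compact support of $\rho$. For large $C$, the function $\varphi=-\exp(-C\tilde v)$ thus has $L\varphi<0$ a.e.\ on this support. On $\{z_{e'}=0\}$ we have $\partial_{e'}\tilde v=e\cdot e'-1\le0$, and so $\partial_{e'}\varphi\le0$. This contradicts \eqref{eq:stat}.
\end{proof}

For an optimal pair we define the two finite positive numbers
\begin{equation}\label{eq:QK}
Q(m)=\sum_e\int_{\Gamma_e}F_e\,dm_e,\qquad K(m)=\sum_e\int_{\Gamma_e}\Big(\frac{2F_e}{\sigma^2}\Big)^{1/3}dm_e.
\end{equation}

\subsection{The corners of the no-trade region}

\begin{proposition}\label{prop:corner}
Let $\Sigma$ be dominant. For every optimal pair, each $m_e$ is carried by $\Gamma_e$, and $Q(m)=Q$.
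\end{proposition}

\begin{proof}
\emph{Step 1: geometry.} Put $\|y\|=\max_j|y_j|/w_j$ and let $e=\pm e_i$. By Lemma \ref{lem:v}(iii), $z_e$ is nondecreasing in every direction $\xi$ with $\xi\cdot e\ge\theta w_i\|\xi'\|$. Therefore
\[\{z_e=0\}=\{s_e\le0\},\qquad s_e(y)=y\cdot e-g_e(y'),\]
where $g_e$ is now defined on all of $e^\perp$, bounded, and $\theta w_i$-Lipschitz for $\|\cdot\|$. The set $\hat D=\{s_e\ge0\text{ for all }e\}$ is compact.

On $\{s_e<0\}$ the function $Lv$ is constant in direction $e$. So $u\ge0$ is strictly convex in this direction, and hence positive a.e. Thus $\rho$ is carried by $\hat D$.

Let $I\subset\mathcal E$ contain no two opposite directions. Consider the map that replaces the coordinates $y\cdot e$, $e\in I$, by $s_e(y)$. It differs from the identity by a contraction, so it is a bi-Lipschitz homeomorphism. In particular, $C_I=\{s_e=0\text{ for }e\in I\}$ is a Lipschitz graph $y_I=G_I(y'')$ over the remaining coordinates $y''$.

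\emph{Step 2: $|m|$ is carried by $\hat D$.} Let $\Pi y$ be the point $p$ for which each $p_i$ is the projection of $y_i$ onto the interval $[g_{e_i}(p'),-g_{-e_i}(p')]$. By the contraction principle, $\Pi$ is a well defined Lipschitz retraction onto $\hat D$. By convexity and $|\partial_iv|\le1$, the equality
\[v(y)=v(p)+|y-p|_1\]
holds if and only if $z_e(p)=0$ whenever $(p-y)\cdot e>0$. So $\Pi y$ is the only $p\in\hat D$ satisfying it. Consequently $\Pi$ is constant in direction $e$ on $\{s_e<0\}$. The Lipschitz function $\phi=v-v\circ\Pi\ge0$ vanishes exactly on $\hat D$, and $\partial_e\phi=-1$ on $\{s_e<0\}$.

To smooth $\phi$, take a mollification $\bar v$ of $v$ with $|\partial_j\bar v-\partial_jv|\le(1-\theta)/2$, and put $\xi_j=w_j\partial_j\bar v$. If $s_e(y)\le0$, then $s_e(y+\eta\xi(y))\le-\eta w_i(1-\theta)/2$. Mollify $\phi$ on the scale $\eta/C$, with $C$ large, and compose with $y\mapsto y+\eta\xi(y)$. The resulting smooth function $\phi_\eta$ satisfies
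\[|\phi_\eta-\phi|=O(\eta),\qquad\partial_e\phi_\eta=-1+O(\eta)\quad\text{on }\{s_e\le0\}.\]
Let $\omega$ be smooth, zero on $(-\infty,r]$, with $\omega'>0$ on $(r,\infty)$ and bounded derivatives. For $r>0$ and small $\eta$, the function $\omega(\phi_\eta)$ vanishes near $\hat D$. So \eqref{eq:stat} gives $|m|(\phi_\eta>r)=0$. Letting $\eta\to0$ and $r\to0$ proves the claim.

\emph{Step 3: the mass near a corner.} Let $I=\{e,e'\}$ and $\zeta=(s_e,s_{e'})$. Take $y$ with $r\le|\zeta(y)|\le2r$. Keeping $y''$ and $|\zeta|$ fixed, join $y$ to the point where $\zeta=(-|\zeta|,0)$. Near that point $\rho$ vanishes. The curve has length at most $Cr$ and distance at least $r/C$ from $C_I$. Applying \eqref{eq:doubling} to a chain of boundedly many balls along it gives
\[\rho(\Ba_{r/C}(y))\le Cr\,|m|(\Ba_{Cr}(y)\setminus C_I).\]
Summation over a cover with bounded overlap yields
\[\rho(r\le|\zeta|\le2r)\le Cr\,|m|(0<|\zeta|\le Cr)=o(r).\]
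Since $\rho(C_I)=0$, a dyadic sum shows that the $r$-neighborhood of $C_I$ has $\rho$-mass $o(r)$. The same then holds for all $I$ with $|I|\ge2$.

\emph{Step 4: $|m|(C_I)=0$ for $|I|\ge2$.} We use downward induction on $|I|$. By Step 2 and the induction hypothesis, $m_e(C_I)=0$ for $e\notin I$. Let $G_I^r$ be a mollification of $G_I$ on the scale $r$. Let $\Psi\in C_c^\infty$ agree with $y_I\mapsto\sum_{e\in I}e\cdot y_I$ on a large ball, and put
\[\varphi(y)=r\,\Psi\big((y_I-G_I^r(y''))/r\big).\]
Then $\partial_e\varphi=1$ on $C_I$ for $e\in I$. Also $|\nabla\varphi|\le C$ and $|L\varphi|\le C/r$, and $\varphi$ vanishes outside the $Cr$-neighborhood of $C_I$. By Step 3, letting $r\to0$ in \eqref{eq:stat} gives $|m|(C_I)=0$.

A point of $\hat D$ at which only $s_e$ vanishes belongs to $\Gamma_e$. This proves the first assertion. As $\rho$ and $m$ have compact support, we may take $\varphi=f$ in \eqref{eq:stat}, which gives $Q=Q(m)$.
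\end{proof}

\section{The relaxed investors with transaction costs}\label{sec:relaxed}

Following \cite{CW}, the \textbf{$o$-investor} trades at stopping times $\tau_n$ subject to
\[\limsup_{T\to\infty}\frac1T\,\E\,\#\{n:\tau_n\le T\}\le\frac1h.\]
Several stocks may be traded on one date. The optimal growth rate is denoted by $V^o_\gamma(h)$.

Let $\Theta>0$ be a random variable with $\E\Theta=1$ and $\E e^{\eta\Theta}<\infty$ for some $\eta>0$. The \textbf{$\Theta$-investor} may trade only at the dates $h(\Theta_1+\dots+\Theta_n)$, $n\ge0$. Each $\Theta_{n+1}$ is a copy of $\Theta$, jointly independent of $W$ and of the information at the $n$-th date. The optimal growth rate is $V^\Theta_\gamma(h)$. For $\Theta=1$ this is the $h$-investor of \cite{CW}, and for exponential $\Theta$ it is the $\lambda$-investor.

Let $\alpha$ be the stationary age of the schedule. It has density $\Pp(\Theta>s)$ and mean $\bar\alpha=\E\Theta^2/2$. Let $p_\delta$ be the law of $\delta B_\alpha$, with $\alpha$ independent of $B$. Writing $|L\rho|$ for the total variation measure, we put
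\[\Lambda^\Theta(t)=\inf_\nu J(\nu*p_{\sqrt t}),\qquad\Lambda^o(t)=\inf\{J(\rho):|L\rho|(\R^d)\le2/t\},\]
where $\nu$ and $\rho$ are probability measures. The function $\Lambda^o$ is finite and convex in $1/t$, hence continuous.

\subsection{The scaling limit}

\begin{proposition}\label{prop:scale}
Fix $t>0$ and let $\eps=\gamma^{1/3}\to0$. Then
\[\frac{V^M-V_\gamma}{\eps^2}\to\Lambda,\qquad\frac{V^M-V^\Theta_\gamma(t\eps^2)}{\eps^2}\to\Lambda^\Theta(t),\qquad\frac{V^M-V^o_\gamma(t\eps^2)}{\eps^2}\to\Lambda^o(t).\]
Without transaction costs, $V^M-V_0^\Theta(h)\sim Q\bar\alpha h$ as $h\to0$.
\end{proposition}

\begin{proof}
Put $Y^\eps_s=(\pi_{\eps^2s}-\pi^*)/\eps$. Between trades, $Y^\eps$ has drift $O(\eps)$ and diffusion coefficient $\Xi(\pi^*+\eps Y^\eps)\Sigma^{1/2}$. By \eqref{eq:growth}, the loss against $V^M$, divided by $\eps^2$, is the mean of $f(Y^\eps)$ plus the mean rate of $\eps^{-4}C$, both in the time $s$.

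\emph{Lower bounds.} We use occupation measures as in \cite{CRT}. Take almost optimal strategies, and assume that their rescaled losses are bounded. Let $\rho_\eps$ be the mean occupation measure of $Y^\eps$ over a sufficiently long time. These measures are tight. Let $\rho$ be a limit point.

Buying or selling the fraction $dq$ of wealth in stock $i$ gives $dC=\gamma\,dq$ and $d\pi=(\pm e_i+\gamma\pi)\,dq$. For $\varphi\in\Phi$, trading therefore changes $\varphi(Y^\eps)$ by at most $(1+\gamma)\eps^{-4}dC$. By It\^o's formula, $\int(L\varphi+f)\,d\rho$ is at most the limit of the rescaled losses. Hence so is $J(\rho)$.

For the $o$-investor, a trade changes $b(Y^\eps)$ by at most $2$ if $b\in C_c^\infty$ and $|b|\le1$. This gives $|L\rho|(\R^d)\le2/t$.

For the $\Theta$-investor, let $\nu_\eps$ be the mean law of $Y^\eps$ just after a date. For $\varphi\in C_c^\infty$ we have
\[\int\varphi\,d\rho_\eps=\int\frac1t\,\E_y\int_0^{t\Theta}\varphi(Y^\eps_s)\,ds\;\nu_\eps(dy)+o(1),\]
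where $\E_y$ refers to the process without trading. The integrand tends uniformly to $\varphi*p_{\sqrt t}$. So $\rho=\nu*p_{\sqrt t}$ for a vague limit $\nu$, which must have mass one.

\emph{Upper bounds.} We first realize a feasible $\rho$ by adding jumps to $B$, at cost $|\cdot|_1$.

If $\rho=\nu*p_{\sqrt t}$, Dynkin's formula gives $tL\rho=\nu'-\nu$, where $\nu'$ is $\nu$ convolved with the law of $B_{t\Theta}$. At each date we jump according to an optimal coupling of $\nu'$ and $\nu$. By Kantorovich--Rubinstein duality the average cost is $J(\rho)$.

In the other two cases, convolve $\rho$ with the density proportional to $\exp(-(1+|y/r|^2)^{1/2})$. This raises $J$ by at most $O(r^2)$, does not raise $|L\rho|(\R^d)$, and makes $L\rho/\rho$ bounded. Now jump at rate $(L\rho)^+/\rho$, according to an optimal coupling of $(L\rho)^+$ and $(L\rho)^-$. Then $\rho$ is invariant, the jumps have frequency $\frac12|L\rho|(\R^d)$, and the average cost is $J(\rho)$. We also declare the multiples of a large number $T$ to be dates. By continuity of $\Lambda^o$, the extra frequency $1/T$ is harmless.

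Let $Y$ be this stationary process, driven by $B_s=\eps^{-1}\Xi(\pi^*)\Sigma^{1/2}W_{\eps^2s}$. At each date the investor moves to $\pi^*+\eps Y$, truncated coordinatewise to a small cube around $\pi^*$. A change $\Delta\pi$ lowers $\log X$ by at most $\gamma(1+O(\gamma))|\Delta\pi|_1$.

By stationarity it suffices to consider one renewal interval, or one interval of length $T$. Apart from the truncation, whose effect vanishes by dominated convergence, $Y^\eps-Y$ starts from $0$ at each date. It has drift $O(\eps)$ and a bounded diffusion coefficient that tends to $0$ in probability. So it tends to $0$ in $L^2(ds\otimes\Pp)$. The expected number of dates is finite, so by the Cauchy--Schwarz inequality the sum of the errors at the dates tends to $0$ in mean. Thus the rescaled loss is at most $J(\rho)+o(1)$.

For $\gamma=0$, take $\eps=\sqrt h$ and $t=1$ and omit the trading costs. The same argument gives the limit $\inf_\nu\int f\,d(\nu*p_1)=Q\bar\alpha$.
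\end{proof}

For the $o$-investor we attach a multiplier $c\ge0$ to the constraint and put
\begin{equation}\label{eq:leg}
\Lambda_c=\inf_\rho\Big(J(\rho)+\frac c2|L\rho|(\R^d)\Big),\qquad\text{so that}\qquad\Lambda^o(t)=\sup_{c\ge0}\Big(\Lambda_c-\frac ct\Big)
\end{equation}
by convexity. We shall treat two cases together.
\begin{itemize}
\item In the \emph{renewal case}, $\Lambda(\delta)=\Lambda^\Theta(\delta^2)$.
\item In the \emph{free case}, $\Lambda(\delta)=\Lambda_{\delta^3}$. Here we set $\alpha=\bar\alpha=1$, so that $p_\delta$ is Gaussian.
\end{itemize}
Convolving an optimal $\rho$ with $p_\delta$ shows in both cases that
\begin{equation}\label{eq:crude}
0\le\Lambda(\delta)-\Lambda\le C\delta^2\qquad\text{for all }\delta>0.
\end{equation}

\subsection{The problem across a face}

Let $k$ be the law of a standard real Brownian motion at the independent time $\alpha$. It has variance $\bar\alpha$ and exponential tails. The following lemma is the source of the factor one half.

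\begin{lemma}\label{lem:WH}
In the renewal case there is a random variable $\xi\ge0$, with law $k_+$ and variance $\bar\alpha/2$, such that the following holds.
\begin{enumerate}[(i)]
\item Let $\zeta$ be a signed measure of polynomial growth on $\R$. If $\zeta*k$ is nondecreasing and at most $M$, then $\zeta*k_+\le M$ a.e.
\item Let $N$ be a probability measure whose distribution function equals $\nu*k$ for a measure $\nu\ge0$ of polynomial growth. Then $\int x^2\,dN\ge\bar\alpha/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the random walk whose steps are distributed like a standard Brownian motion at time $\Theta$. The steps are symmetric and absolutely continuous, with variance $1$ and an exponential moment. Let $\phi$ be their characteristic function and $H$ the first ascending ladder height.

We use the following classical facts, see \cite[Chapters XII and XVIII]{Fe} and \cite[Section VII.2]{As}. The variable $H$ is absolutely continuous with an exponential moment, and
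\[\E H=1/\sqrt2,\qquad1-\phi(\omega)=|1-\E e^{i\omega H}|^2.\]
For the renewal process with increments $H$, the overshoot over $T$ has moments bounded uniformly in $T$. As $T\to\infty$, its law converges exponentially fast in total variation to the law $k_+$ with density $\Pp(H>x)/\E H$ on $(0,\infty)$.

Let $k_-$ be the reflection of $k_+$. The characteristic function of $k$ is $2(1-\phi(\omega))/\omega^2$. Hence $k=k_+*k_-$, and $k_+$ has variance $\bar\alpha/2$.

(i) The function $\zeta_1=\zeta*k_+$ has polynomial growth, and $(\zeta*k)(x)=\E\zeta_1(x+\xi)$. The derivative of the latter is $(\E\zeta_1(x+H)-\zeta_1(x))/\E H$, which is therefore nonnegative a.e. So for a.e.\ starting point $x$, the function $\zeta_1$ is a submartingale along the renewal process. Stopping at the first passage over $T$ gives, for some $q,\eta>0$,
\[\zeta_1(x)\le\E\zeta_1(T+\xi)+O(T^qe^{-\eta T})\le M+o(1).\]

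(ii) By (i), the function $\nu_1=\nu*k_+$ takes values in $[0,1]$. The distribution function of $N$ is $\E\nu_1(x+\xi)$. By Tonelli's theorem,
\begin{align*}
\int x^2\,dN&=2\int\Big(\nu_1(y)\,\E(\xi-y)_++(1-\nu_1(y))\,\E(y-\xi)_+\Big)dy\\
&\ge2\int_{-\infty}^{\E\xi}\E(y-\xi)_+\,dy+2\int_{\E\xi}^\infty\E(\xi-y)_+\,dy=\operatorname{Var}\xi.\qedhere
\end{align*}
\end{proof}

We now describe how to pass to one dimension. Let $\delta=\delta_n\to0$. Subsequences are taken without mention.

A \emph{patch} is a function $\chi(y')\ge0$ that is smooth and has compact support in the base of some face $\Gamma_e$. Its \emph{layer} is $\{y'\in\operatorname{supp}\chi,\ |x|<x_0\}$ for a small $x_0$, and we set $\chi=0$ outside the layer. The \emph{profile} of a measure $\eta$ is the image of $\chi\eta$ under $x/\delta$. For an optimal pair we write
\[A_1=\int\chi F\,dm_e,\qquad A_2=\int\chi\sigma^{-1}dm_e.\]
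By \emph{refining the patches} we mean the following. We take finite families with $\sum\chi\le1$ on each face, let the diameters of the supports tend to $0$, and let $\sum\chi\to1$ a.e.\ for $m_e$ on $\Gamma_e$. For small $x_0$, the layers of different faces are disjoint.

\begin{lemma}\label{lem:profile}
Let $\eta_n$ be nonnegative measures with $\eta_n(\Ba_1(y))\le C(\delta^{-1}+|y|)^q$. Suppose that, for a neighborhood $O$ of $\operatorname{supp}\chi$,
\[(\eta_n*p_\delta)\{y'\in O,\ |x|\le S\delta\}\le CS^q\qquad\text{for }1\le S\le x_0/\delta.\]
Then along a subsequence the profiles of $\eta_n$ converge vaguely to a measure $\eta$ of polynomial growth, and those of $\eta_n*p_\delta$ converge to $\eta*k$.
\end{lemma}

\begin{proof}
Since $p_\delta(\Ba_\delta)$ is a positive constant, the second bound also holds for $\eta_n$ on a smaller layer. This gives $\eta$. For $|x(y)|\le S\delta$, the variable $(x(y+\delta B_\alpha)-x(y))/\delta$ converges in law to $k$, uniformly in $y$, because $\nabla x\cdot a\nabla x=1$ on the face. As $B_\alpha$ has exponential tails, the remaining points contribute at most $C\sum_{j\ge S}j^qe^{-j/C}+o(1)$ to the integral of a fixed test function. Now let $S\to\infty$.
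\end{proof}

\subsection{The lower bound}

Put $c_0=\frac32\,12^{-1/3}$, and recall \eqref{eq:QK}.

\begin{proposition}\label{prop:lower}
In each of the two cases there is an optimal pair such that
\[\liminf_{\delta\to0}\frac{\Lambda(\delta)-\Lambda}{\delta^2}\ge
\begin{cases}\frac12\bar\alpha\,Q(m)&\text{in the renewal case,}\\ c_0K(m)&\text{in the free case.}\end{cases}\]
\end{proposition}

\begin{proof}
Take $\delta_n$ along which the lower limit is attained. Take stationary pairs $(\rho_n,m_n)$ that attain $\Lambda(\delta)$ up to $\delta^3$. They converge vaguely to an optimal pair $(\rho,m)$. By \eqref{eq:excess} and \eqref{eq:crude},
\begin{equation}\label{eq:small}
\int u\,d\rho_n+\sum_e\int z_e\,dm_{n,e}\le C\delta^2.
\end{equation}
Fix a patch on $\Gamma_e$. For $e'\ne e$, the mass of $m_{n,e'}$ in the layer is $O(\delta^2)$.

For $\delta\le R\le x_0$, cover the part $\{|x|\le R\}$ of a slightly wider layer by balls of radius $CR$ with bounded overlap. Choose the centers behind $\Gamma_e$, so that $u\ge R/C$ on the concentric balls of radius $R$. Then \eqref{eq:doubling} and \eqref{eq:small} give
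\begin{equation}\label{eq:layer}
\rho_n(|x|\le R)\le C\delta^2/R+CR\le CR.
\end{equation}
Let $r_n$ be the profile of $\delta^{-1}F\sigma\rho_n$, and let $N_n$ be the profile of $Fm_{n,e}$. They have vague limits $r$ and $N$. By Lemma \ref{lem:face}(i),
\begin{equation}\label{eq:local}
\liminf\frac1{\delta^2}\Big(\int\chi u\,d\rho_n+\int\chi z_e\,dm_{n,e}\Big)\ge\int x_-\,dr+\int x_+^2\,dN.
\end{equation}

We claim that $N(\R)=A_1$. The total mass of $N_n$ tends to $A_1$, and $\int x_+^2\,dN_n\le C$. So it remains to exclude a loss of mass at $-\infty$. We use \eqref{eq:stat} with
\begin{equation}\label{eq:test}
\varphi=\delta\,\chi F\sigma\,\psi(x/\delta),
\end{equation}
multiplied by a cutoff in $x$ that equals $1$ for $|x|\le x_0/2$. Choose $\psi=0$ on $[-S,\infty)$ and $\psi'=1$ on $(-\infty,-2S]$, with $0\le\psi'\le1$ and $|\psi''|\le C/S$. By \eqref{eq:small}, the $\rho_n$-mass of $\{x\le-S\delta\}$ in the layer is at most $C\delta/S$. Hence $|\int L\varphi\,d\rho_n|\le C/S^2+o(1)$. The mass of $m_{n,e}$ in $\{x\le-x_0/2\}$ tends to $0$ by Lemma \ref{lem:face}(ii). So $\limsup N_n((-\infty,-2S])\le C/S^2$, which proves the claim.

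Now take $\psi\in C_c^\infty$ in \eqref{eq:test}. Using \eqref{eq:layer}, we obtain $\frac12\int\psi''\,dr+\int\psi'\,dN=0$. Since $\int x_-\,dr<\infty$, the measure $r$ has density $2N((-\infty,x])$. The right-hand side of \eqref{eq:local} therefore equals $\int x^2\,dN$.

In the renewal case $\rho_n=\nu_n*p_\delta$. By \eqref{eq:layer} and Lemma \ref{lem:profile}, applied to the patch $\chi F\sigma$, we have $r=\nu*k$ with $\nu\ge0$. Lemma \ref{lem:WH}(ii) gives $\int x^2\,dN\ge\frac12\bar\alpha A_1$.

In the free case let $\beta$ be the maximum of $F\sigma$ on $\operatorname{supp}\chi$. The same test functions give
\[\Big|\int\psi'\,dN\Big|\le\beta\,\|\psi\|_\infty\liminf\delta\int\chi\,d|L\rho_n|.\]
So $N$ has a density of bounded variation. Its supremum $\bar n$ satisfies $\bar n/\beta\le\liminf\frac\delta2\int\chi\,d|L\rho_n|$. A measure of mass $A_1$ with density at most $\bar n$ has second moment at least $A_1^3/(12\bar n^2)$. The patch thus contributes at least
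\[\frac{A_1^3}{12\bar n^2}+\frac{\bar n}\beta\ge c_0\,2^{1/3}\beta^{-2/3}A_1\]
to the lower limit. In both cases the assertion follows by refining the patches.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
For every optimal pair,
\[\limsup_{\delta\to0}\frac{\Lambda(\delta)-\Lambda}{\delta^2}\le
\begin{cases}\bar\alpha\,\big(Q-\frac12Q(m)\big)&\text{in the renewal case,}\\ c_0K(m)+Q-Q(m)+C\,|m|\big(\R^d\setminus\bigcup_e\Gamma_e\big)&\text{in the free case.}\end{cases}\]
\end{proposition}

\begin{proof}
\emph{Step 1: an identity.} The number $\Lambda(\delta)$ is an infimum over probability measures of a supremum over test functions. The expression is affine in both arguments, and it has compact sublevel sets in the first. By the minimax theorem \cite[Section 6.2]{AE}, infimum and supremum can be exchanged. So there are $\varphi_n\in\Phi$, $b_n\in C_c^\infty$ and $\lambda_n\ge\Lambda(\delta)-\delta^3$ such that
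\[G^0=L(\varphi_n+b_n)+f-\lambda_n\]
has the following properties. In the renewal case, $b_n=0$ and $G^0*p_\delta\ge0$. In the free case, $|b_n|\le\delta^3/2$ and $G^0\ge0$. Put
\[G=G^0*p_\delta\ge0,\qquad Z_e=(1+\partial_e\varphi_n+\partial_eb_n)*p_\delta.\]
Then $|Z_e|\le C$. Also $Z_e\ge0$ in the renewal case and $Z_e\ge-C\delta^2$ in the free case. Since $f*p_\delta=f+Q\bar\alpha\delta^2$, equation \eqref{eq:stat} gives
\begin{equation}\label{eq:dual}
\lambda_n-\Lambda=Q\bar\alpha\delta^2-\int G\,d\rho-\sum_e\int Z_e\,dm_e.
\end{equation}
In particular $\int G\,d\rho+\sum_e\int|Z_e|\,dm_e\le C\delta^2$. We shall bound the subtracted terms in \eqref{eq:dual} from below on each patch.

\emph{Step 2: estimates in a layer.} Take a patch on $\Gamma_e$ on whose support the boundary density of $\rho$ is positive. Write $Z=Z_e$ and $\chi\,dm_e=\hat\chi\,dy'$. Put
\[\bar Z(x)=\int\hat\chi\,(\nabla x\cdot a\nabla x)\,Z\,dy',\qquad\bar G(x)=\int\hat\chi\,\sigma^{-1}G\,dy'.\]
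By Step 1, $|\bar Z(0)|+\int_0^{x_0}\bar G\le C\delta^2$.

We have $\sigma^{-1}\partial_xG=LZ-F_e$. Multiply this by $\hat\chi$, integrate by parts in $y'$, and then integrate twice in $x$. This gives, with a constant $\kappa_n$,
\begin{equation}\label{eq:ode}
\bar Z(x)=\bar Z(0)+2\int_0^x\bar G+\kappa_nx+A_1x^2+O\big(|x|^3+|x|\,Z^*(|x|)\big),
\end{equation}
where $Z^*(R)=\sup_{|x|\le R}\int_{\operatorname{supp}\chi}|Z|\,dy'$.

Let $\delta\le R\le x_0$, and recall that $Z\ge-C\delta^2$ and $G\ge0$. Evaluating \eqref{eq:ode} at $x=R$ bounds $\kappa_nR$ from below. Evaluating it at $x=-R$ bounds $\kappa_nR+2\int_{-R}^0\bar G$ from above. Together with \eqref{eq:ode} itself, this yields
\[|\kappa_n|R+\int_{-R}^R\bar G+\sup_{|x|\le R}\int\hat\chi|Z|\,dy'\le C\big(R^2+R\,Z^*(R)\big).\]
We apply this to three nested patches, of which $\chi$ is the smallest. Starting from $Z^*\le C$, we get $Z^*(R)\le CR$ for the second patch and $Z^*(R)\le CR^2$ for $\chi$. So the left-hand side is $O(R^2)$, and the error in \eqref{eq:ode} is $O(R^3)$ for $|x|\le R$. The same bounds hold on slightly larger patches.

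\emph{Step 3: the limit.} We may assume that $\kappa_n/\delta\to\kappa$. By Helly's theorem, the functions
\[x\mapsto\delta^{-2}\Big(\bar Z(0)+2\int_0^{\delta x}\bar G\Big)\]
converge to a nondecreasing function $P$. Since $m_e=\frac12\sigma^2\rho\,dy'$ and $\rho$ is continuous up to the face,
\begin{equation}\label{eq:M}
M:=\sup P\le\liminf\frac1{\delta^2}\Big(\int\chi G\,d\rho+\int\chi Z\,dm_e\Big).
\end{equation}
Step 2 allows us to apply Lemma \ref{lem:profile} with the patch $\hat\chi/\sigma$. It shows that
\[\delta^{-2}\int\hat\chi\,(1+\partial_e\varphi_n)(y',\delta x)\,dy'\]
converges to a measure $z\ge0$ of polynomial growth. The functions $\delta^{-3}\int\hat\chi\sigma^{-1}b_n(y',\delta x)\,dy'$ converge weakly to a function $b$ with $|b|\le A_2/2$. The lemma also applies to $b_n+\delta^3/2\ge0$, suitably scaled. Hence the limit of \eqref{eq:ode} reads
\[\zeta*k=P,\qquad\text{where}\quad\zeta=z+b'-A_1x^2-\kappa x+A_1\bar\alpha.\]

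In the renewal case $b=0$, and Lemma \ref{lem:WH}(i) gives $\zeta*k_+\le M$ a.e. We drop the term $z*k_+\ge0$ and let $x\to\E\xi$. This yields
\[M\ge A_1\bar\alpha-A_1\operatorname{Var}\xi=\tfrac12\bar\alpha A_1.\]

In the free case, Step 2 and Lemma \ref{lem:profile} apply also to $\delta^{-2}G^0\ge0$. Indeed, its integrals over unit balls grow polynomially, by integration by parts against a cutoff. So $P'$ is the convolution of $k$ with a nonnegative measure of polynomial growth. Gaussian convolution is injective on tempered distributions, hence $\zeta'\ge0$. It follows that $\zeta\le M$, and so
\[b'\le A_1x^2+\kappa x+M-A_1.\]
Integration over $[-l,l]$ gives $A_1-M\le A_2/(2l)+A_1l^2/3$. Minimizing over $l$, we find
\[M\ge A_1-c_0\,(2A_1A_2^2)^{1/3}.\]

Insert these bounds and \eqref{eq:M} into \eqref{eq:dual}. On the part not covered by the patches, use $G\ge0$ and the lower bounds for $Z_e$ from Step 1. Refining the patches completes the proof.
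\end{proof}

\subsection{The loss of the relaxed investors}

\begin{theorem}\label{thm:main}
Let $\Sigma$ be positive definite and let $\pi^*$ lie in the open simplex. Let $\Theta>0$ have mean one and an exponential moment. For every $t>0$ the limits
\[\ell^\Theta(t)=\lim_{\gamma\to0}\frac{V_\gamma-V_\gamma^\Theta(t\gamma^{2/3})}{\gamma^{2/3}},\qquad
\ell^o(t)=\lim_{\gamma\to0}\frac{V_\gamma-V^o_\gamma(t\gamma^{2/3})}{\gamma^{2/3}}\]
exist.
\begin{enumerate}[(a)]
\item If $\Sigma$ is dominant, in particular if $d\le2$, then as $t\to0$
\[\ell^\Theta(t)\sim\frac{Q\,\E\Theta^2}{4}\,t,\qquad\ell^o(t)\sim\frac{K^3}{24}\,t^2.\]
Here $K\in(0,\infty)$ is the minimum of $K(m)$ over the optimal pairs. Consequently, with $h=t\gamma^{2/3}$,
\[\lim_{t\to0}\ \lim_{\gamma\to0}\ \frac{V_\gamma-V^\Theta_\gamma(h)}{V^M-V_0^\Theta(h)}=\frac12.\]
\item Without dominance, $\ell^o(t)/t^2$ lies between two positive constants for small $t$, and
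\[0<\liminf_{t\to0}\frac{\ell^\Theta(t)}{Q\bar\alpha t}\le\limsup_{t\to0}\frac{\ell^\Theta(t)}{Q\bar\alpha t}<1.\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:scale}, $\ell^\Theta=\Lambda^\Theta-\Lambda$ and $\ell^o=\Lambda^o-\Lambda$.

(a) By Proposition \ref{prop:corner}, every optimal pair has $Q(m)=Q$, and $m$ is carried by the faces. So Propositions \ref{prop:lower} and \ref{prop:upper} give $\ell^\Theta(t)\sim\frac12Q\bar\alpha t$. The ratio $\frac12$ follows from the last assertion of Proposition \ref{prop:scale}.

In the free case the lower bound holds for one optimal pair and the upper bound for all of them. Hence this pair minimizes $K(m)$, and $\Lambda_c-\Lambda\sim c_0Kc^{2/3}$ as $c\to0$. By \eqref{eq:crude}, only $c\le Ct^3$ matters in \eqref{eq:leg}. Therefore
\[\ell^o(t)\sim\sup_{c\ge0}\Big(c_0Kc^{2/3}-\frac ct\Big)=\frac4{27}c_0^3K^3t^2=\frac{K^3}{24}t^2.\]

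(b) By Lemma \ref{lem:face}, $Q(m)$ and $K(m)$ are positive for every optimal pair. The claim for $\ell^\Theta$ follows from the two propositions. The claim for $\ell^o$ follows from Proposition \ref{prop:lower}, \eqref{eq:crude} and \eqref{eq:leg}.
\end{proof}

\begin{remark}
Dominance enters only through Proposition \ref{prop:corner}. Part (a) thus holds whenever the optimal pairs trade only on the faces. We do not know whether this is true for every $\Sigma$ when $d\ge3$. Also, the limits are taken in the stated order, and we make no claim about $h\to0$ for fixed $\gamma>0$.
\end{remark}

\subsection{Explicit example}

Let $\Sigma$ be diagonal. The limit problem then splits into one-dimensional problems, although $a$ need not be diagonal. Reflecting the $i$-th coordinate in $[-\Delta,\Delta]$ costs $\Sigma_{ii}\Delta^2/6+a_{ii}/(2\Delta)$. The optimal width is
\[\Delta_i=\Big(\frac{3a_{ii}}{2\Sigma_{ii}}\Big)^{1/3}.\]
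We may take for $v$ the sum of the one-dimensional functions. On the two faces of stock $i$ we then have $F=\Sigma_{ii}\Delta_i$ and $\sigma^2=a_{ii}$, and the total trading volume is $a_{ii}/(2\Delta_i)$. Hence
\[K=\sum_{i=1}^d\frac{a_{ii}}{2\Delta_i}\Big(\frac3{\Delta_i^2}\Big)^{1/3}.\]
For one stock this gives $\ell^o(t)\sim a^3t^2/(64\Delta_1^5)$.

For one stock and Poisson dates, the factor one half can be seen directly. Put $\vartheta=\sqrt{at/2}$, with $t$ small. Let $\nu$ be proportional to Lebesgue measure on $[-\Delta_1+\vartheta,\Delta_1-\vartheta]$ plus atoms of mass $\vartheta$ at both ends. Then $\nu*p_{\sqrt t}$ is flat on this interval and has exponential tails. Its cost is
\[\frac a{2\Delta_1}+\frac\Sigma2\Big(\frac{\Delta_1^2}3+\vartheta^2+\frac{2\vartheta^3}{3\Delta_1}\Big)=\Lambda+\tfrac12Qt+O(t^{3/2}).\]

\section{Numerical example}\label{sec:num}

We take the parameters of \cite[Section 4.4]{CW}: one stock with drift $9.6\%$ and volatility $40\%$, costs $\gamma=0.3\%$, and $h=0.2$. Then $a=0.009216$, $Q\approx7.37\cdot10^{-4}$ and $\Delta_1\approx0.442$. The table shows the leading terms of the loss in growth rate. They are evaluations of the asymptotic formulas and carry no error bound.
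\begin{center}
\begin{tabular}{l|c|c|c}
 & $o$-investor & $h$-investor & $\lambda$-investor\\ \hline
with costs & $1.39\cdot10^{-6}$ & $3.69\cdot10^{-5}$ & $7.37\cdot10^{-5}$
\end{tabular}
\end{center}
Without costs, the last two entries would be twice as large. For the $o$-investor, \cite{CW} report that the growth rate falls from $2.84795\%$ to $2.84782\%$. This is a loss of $1.3\cdot10^{-6}$, which agrees with the first entry within the rounding of those two figures.

\end{document}
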